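# Universality of Subadditive $(G,f)$-Divergences up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abin, Zinati, Gohari, Yassaee and Mojahedian proposed proving single-letter converses with subadditive divergences of the form $G(D_f)$. We determine how much is lost by insisting on this form, for distributions with a common finite support. Let $\mathcal D$ be *any* divergence that satisfies data processing and is subadditive on products. For every pair $(\mathrm{Bern}(\alpha),\mathrm{Bern}(\beta))$ we construct a subadditive $(G,f)$-divergence that lies below $\mathcal D$ everywhere and is within a factor $O(\ell\log\ell)$ of $\mathcal D$ at that pair. Here $\ell=2+\log(1/a)$ and $a=\min\{\max(\alpha,\beta),\max(1-\alpha,1-\beta)\}$. A construction based on Behrend sets shows that a factor $\ell^{1-o(1)}$ is necessary. On larger alphabets, $\mathcal D$ equals the supremum of its subadditive $(G,f)$-minorants up to a factor polylogarithmic in the inverse of the smallest probability. As an application, the best $(G,f)$ bound on the sample complexity of binary hypothesis testing has worst-case loss $\ell^{1+o(1)}$, whereas the corresponding bound from Rényi divergences has worst-case loss $\Theta(1/|\alpha-\beta|)$.

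## 1 Introduction

Many converses in information theory have two steps. Data processing reduces a code or a decision rule to a pair of Bernoulli distributions, and a product rule reduces $n$ observations to one. Polyanskiy and Verdú [2] formulated this argument for general divergences and used the additivity of Rényi divergence for the second step.

Abin et al. [1] observed that the second step needs only subadditivity. They studied the divergences
$$\mathcal D_{G,f}(p\|q)=G\big(D_f(p\|q)\big)$$
and found many subadditive examples. This leaves two questions. Are these divergences substantially stronger than Rényi divergences? And would subadditive divergences of some other form be stronger still? We answer both, in terms of worst-case multiplicative loss.

### Universality

Let $\mathcal D$ be any subadditive divergence satisfying data processing. We assume no convexity, continuity or integral representation. Theorem 1 shows that at each Bernoulli pair, $\mathcal D$ is nearly attained by a subadditive $(G,f)$-divergence that lies below it everywhere. Thus $\mathcal D$ can be replaced by a $(G,f)$-divergence in the two-step argument.

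The loss is $O(\ell\log\ell)$, with $\ell$ as in the abstract. It stays bounded unless one outcome becomes rare under *both* distributions. Theorem 2 extends the result to all finite alphabets, with one more logarithm.

### The logarithmic factor

Theorem 3 shows that the worst-case loss is at least $\ell^{1-o(1)}$ at every Bernoulli pair. An $f$-divergence is linear under mixtures of experiments. It therefore cannot detect that several rare observations are useful only when they come from the same component of a mixture. Behrend's construction gives experiments with this property and with many components.

### Applications

Consider the number of samples needed for a test that accepts with probability $\alpha$ under $p$ and $\beta$ under $q$. Theorem 4 gives the worst-case ratio between this number and the best bound obtained from the two-step argument.

| Divergences allowed | Worst-case ratio over $(p,q)$ |
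|---|---|
| Rényi, all orders and both directions | $\Theta(1/\lvert\alpha-\beta\rvert)$ |
| Subadditive $(G,f)$ | between $\ell^{1-o(1)}$ and $O(\ell\log\ell)$ |

Since $\ell\le 2+\log(1/|\alpha-\beta|)$, a polynomial loss becomes a nearly logarithmic one. When $\alpha$ and $\beta$ approach $1/2$, an unbounded loss becomes a constant. We also give consequences for coding converses and for privacy accounting.

### Related work

Sufficient conditions for subadditivity of $\mathcal D_{G,f}$ appear in [1] and are extended in [4]. Cruz, Calmon and Yu [5] characterize the $f$-divergences that tensorize exactly. The closest structural result is due to Mu, Pomatto, Strack and Tamuz [3]: on pairs with bounded log-likelihood ratio, finite *additive* divergences satisfying data processing are mixtures of Rényi divergences. Theorem 2 is an approximate counterpart for subadditive divergences. It is also analogous to the logarithmic approximation of subadditive set functions by maxima of additive ones [9].

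When both error probabilities are small, the sample complexity of binary testing is known up to constants [6, 7]. Proposition 2 treats that regime by a standard Chernoff argument, and we claim no novelty for it. Lemma 3 is in the spirit of the reverse data processing inequalities of [8].

The main construction, Proposition 1, borrows three classical ideas: the norm generated by a multiplicative semigroup [10], linear Bernoulli factories [11], and Wald's stopping argument [12].

### Organization

Section 2 gives definitions and two lemmas on tests. Section 3 contains the universality theorems and the lower bound, and Section 4 the applications. The longer proofs are in the appendices.

### Notation

All alphabets are finite and logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

## 2 Subadditive divergences and tests

**Definition 1.** A *pair* $\mathsf P=(p,q)$ consists of two distributions with the same finite support. Its likelihood ratio is $U=p/q$, and it is *trivial* if $p=q$. We write $\mathsf P\otimes\mathsf P'=(pp',qq')$. We say that $\mathsf P$ *dominates* $\mathsf P'$, written $\mathsf P\succeq\mathsf P'$, if a single channel maps $p$ to $p'$ and $q$ to $q'$.

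**Definition 2.** A *subadditive divergence* is a map $\mathcal D$ from pairs to $[0,\infty)$ that vanishes on trivial pairs and satisfies
$$\mathsf P\succeq\mathsf P'\ \Rightarrow\ \mathcal D(\mathsf P)\ge\mathcal D(\mathsf P'),\qquad \mathcal D(\mathsf P\otimes\mathsf P')\le\mathcal D(\mathsf P)+\mathcal D(\mathsf P').$$

**Definition 3.** Let $f:[0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and let $G$ be non-decreasing with $G(0)=0$. Put $D_f(\mathsf P)=\mathbb E_q f(U)$ and $\mathcal D_{G,f}=G(D_f)$. We call $(G,f)$ *subadditive* if $\mathcal D_{G,f}$ is a subadditive divergence.

**Example 1.** Let $\mathcal E$ be a family of pairs containing a nontrivial one. Let $\mathcal N_{\mathcal E}(\mathsf P)$ be the least $n\ge0$ such that some product of $n$ members of $\mathcal E$, with repetitions allowed, dominates $\mathsf P$. This number is finite. Indeed, powers of a nontrivial pair dominate $(\mathrm{Bern}(1-\eta),\mathrm{Bern}(\eta))$ for arbitrarily small $\eta$, and this pair dominates $\mathsf P$ once $\eta$ is small. Hence $\mathcal N_{\mathcal E}$ is a subadditive divergence. We write $\mathcal N_{\mathsf P}$ when $\mathcal E=\{\mathsf P\}$.

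### 2.1 Tests

Write $\langle a,b\rangle=(\mathrm{Bern}(a),\mathrm{Bern}(b))$ and $\mathcal D(a\|b)=\mathcal D(\langle a,b\rangle)$. A point $(a,b)$ is a *test* of $\mathsf P$ if $(a,b)=(\mathbb E_p\phi,\mathbb E_q\phi)$ for some $[0,1]$-valued function $\phi$. Equivalently, $\mathsf P\succeq\langle a,b\rangle$.

**Lemma 1.**

1. The tests of $\mathsf P$ form a convex set containing the diagonal. The coordinatewise product of tests of $\mathsf P$ and $\mathsf P'$ is a test of $\mathsf P\otimes\mathsf P'$.
2. If $(a,b)$ is a test, $0<b'\le a'\le a$ and $a'/b'\le a/b$, then $(a',b')$ is a test.
3. If $(a_0,b_0)$ is a test with $a_0-b_0=v>0$, then for every $a\in(0,1)$ there is a test $(a,b)$ with $a-b\ge\min\{a,1-a\}\,v$.

The next lemma makes a rare event more frequent, at linear cost, without changing its likelihood ratio.

**Lemma 2.** Let $0<b\le a$, $\lambda\ge1$ and $\lambda a\le1/9$. Then $(\lambda a,\lambda b)$ is a test of $\langle a,b\rangle^{\otimes r}$ for some $r\le6\lambda$.

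Both lemmas are proved in Appendix A.

### 2.2 Normalization

For distinct $\alpha,\beta\in(0,1)$ put
$$a=\min\{\max(\alpha,\beta),\max(1-\alpha,1-\beta)\},\qquad \ell(\alpha,\beta)=2+\log\frac1a .$$
We may relabel the two outcomes. We may also exchange the two arguments of all divergences, which replaces $f(u)$ by $uf(1/u)$. These operations turn $\langle\alpha,\beta\rangle$ into $\langle a,b\rangle$ with
$$b<a,\qquad a+b\le1. \tag{1}$$
Every $f$ constructed below has at most linear growth, so $uf(1/u)$ is again finite at $0$. We can therefore assume (1) in the proofs of Theorems 1, 3 and 4.

## 3 Universality of $\mathcal D_{G,f}$

**Theorem 1.** Let $\mathcal D$ be a subadditive divergence, let $\alpha,\beta\in(0,1)$ be distinct, and put $\ell=\ell(\alpha,\beta)$. There is a subadditive $(G,f)$ such that
$$\mathcal D_{G,f}(\mathsf P)\le\mathcal D(\mathsf P)\ \text{ for every pair }\mathsf P,\qquad \mathcal D_{G,f}(\alpha\|\beta)\ge\frac{\mathcal D(\alpha\|\beta)}{C\,\ell\log\ell}.$$

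The proof rests on two propositions. They correspond to the transforms $\log(1+x)$ and $-\log(1-x)$ of [1].

**Proposition 1.** There is an absolute constant $C_0$ with the following property. Let $\mathcal D$ be a subadditive divergence, $d>0$ and $\delta\in(0,1)$. Put
$$K=K(\delta)=C_0\,\ell\log\ell,\qquad \ell=2+\log(1/\delta),$$
and suppose that some nontrivial pair has $\mathcal D\le d/K$. Then there is a convex Lipschitz function $f\ge0$ with $f(1)=0$ such that:

- (i) $1+D_f(\mathsf P\otimes\mathsf P')\le(1+D_f(\mathsf P))(1+D_f(\mathsf P'))$ for all pairs;
- (ii) $D_f(\mathsf P)\le K\mathcal D(\mathsf P)/d$ whenever $\mathcal D(\mathsf P)\le d/K$;
- (iii) $D_f(a\|b)\ge1$ whenever $0<b<a$, $\delta\le a\le 15/16$ and $\mathcal D(a\|b)\ge d$.

Appendix B contains the construction.

For $s\in(0,1)$, let $B_s(\mathsf P)=-\log\sum p^sq^{1-s}$. This is an additive $(G,f)$-divergence, with $G(x)=-\log(1-x)$ and $f(u)=1-u^s$. It is a multiple of the Rényi divergence of order $s$.

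**Proposition 2.** Let $0<b\le1-a\le1/16$. Put $x=\log\frac1{1-a}$, $y=\log\frac1b$, $s=\frac y{x+y}$ and $\kappa=\frac{xy}{x+y}$. Then $B_s(a\|b)\ge\kappa/2$, and every pair with $B_s(\mathsf P)\ge2\kappa$ dominates $\langle a,b\rangle$.

*Proof.* We have $\kappa\ge\log4$ and $e^{-B_s(a\|b)}\le b^{1-s}+(1-a)^s=2e^{-\kappa}$. This gives the first claim. If $B_s(\mathsf P)\ge2\kappa$, then Markov's inequality with $\gamma=e^{y-x}$ gives
$$p(U<\gamma)\le\gamma^{1-s}e^{-2\kappa}=1-a,\qquad q(U\ge\gamma)\le\gamma^{-s}e^{-2\kappa}=b.$$
Now apply Lemma 1(2). ∎

*Proof of Theorem 1.* Assume (1) and put $d=\mathcal D(a\|b)$. We may assume $d>0$. Note that an increasing concave function vanishing at $0$ preserves subadditivity.

Suppose first that $a\le15/16$. Take $\delta=a$ and let $f$ be given by Proposition 1. If no nontrivial pair has $\mathcal D\le d/K$, take instead $f(u)=|u-1|/(a-b)$. In that case (i) follows from subadditivity of total variation, (ii) concerns only trivial pairs, and $D_f(a\|b)=2$. In either case, set
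$$G(x)=\frac dK\cdot\frac x{1+x}=\frac dK\left(1-e^{-\log(1+x)}\right).$$
By (i), $(G,f)$ is subadditive. If $\mathcal D(\mathsf P)\le d/K$, then $\mathcal D_{G,f}(\mathsf P)\le\mathcal D(\mathsf P)$ by (ii). Otherwise the same inequality holds because $G\le d/K$. Finally, $\mathcal D_{G,f}(a\|b)\ge G(1)=d/(2K)$.

Now suppose that $a>15/16$. By Proposition 2, every nontrivial pair satisfies $d\le\lceil2\kappa/B_s(\mathsf P)\rceil\,\mathcal D(\mathsf P)$. Hence $dB_s/(B_s+2\kappa)$ is a subadditive $(G,f)$-divergence below $\mathcal D$. Its value at $\langle a,b\rangle$ is at least $d/5$. ∎

### 3.1 Arbitrary finite alphabets

For a pair $\mathsf P$, let $\mu$ be the smallest nonzero probability of $p$ or $q$, and put $\ell(\mathsf P)=2+\log(1/\mu)$.

**Lemma 3.** Every nontrivial pair $\mathsf P$ is dominated by a product of at most $C\ell(\mathsf P)$ nontrivial pairs of the form $\langle p(A),q(A)\rangle$, where $A$ is an event and repetitions are allowed.

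This is proved in Appendix C.

**Theorem 2.** Let $\mathcal D$ be a subadditive divergence. Let $\mathcal D^\flat$ be the pointwise supremum of all subadditive $(G,f)$-divergences that lie below $\mathcal D$. Then every pair $\mathsf P$ satisfies, with $\ell=\ell(\mathsf P)$,
$$\mathcal D^\flat(\mathsf P)\le\mathcal D(\mathsf P)\le C\,\ell^2\log\ell\cdot\mathcal D^\flat(\mathsf P).$$

*Proof.* Let $\mathsf P$ be nontrivial. By Lemma 3, some event $A$ satisfies $\mathcal D(p(A)\|q(A))\ge\mathcal D(\mathsf P)/(C\ell)$. Moreover $\ell(p(A),q(A))\le\ell$. Apply Theorem 1 at this Bernoulli pair, and then data processing for $\mathcal D_{G,f}$. ∎

### 3.2 The logarithm is necessary

**Theorem 3.** For every $\eta>0$ there is $c_\eta>0$ with the following property. For all distinct $\alpha,\beta\in(0,1)$, there are a nontrivial pair $\mathsf P$ and an integer $k\ge1$ such that
$$\mathcal D_{G,f}(\alpha\|\beta)\le k\,\mathcal D_{G,f}(\mathsf P)\quad\text{for every subadditive }(G,f),$$
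while $\mathcal N_{\mathsf P}(\alpha\|\beta)\ge c_\eta\,\ell(\alpha,\beta)^{1-\eta}\,k$.

The proof is in Appendix D. Since $\mathcal N_{\mathsf P}(\mathsf P)=1$, every subadditive $(G,f)$-divergence below $\mathcal N_{\mathsf P}$ is at most $k$ at $\langle\alpha,\beta\rangle$. The exponent of $\ell$ in Theorem 1 is therefore optimal. We do not know whether the exponent $2$ in Theorem 2 is optimal.

## 4 Applications

### 4.1 Binary hypothesis testing

**Setting 1.** Fix a nontrivial pair $\mathsf P$ and distinct $\alpha,\beta\in(0,1)$. Let $n^*=\mathcal N_{\mathsf P}(\alpha\|\beta)$. This is the least number of independent samples for which some randomized rule accepts with probability $\alpha$ under $p$ and $\beta$ under $q$. As in [1, Sec. 4.2], every subadditive divergence with $\mathcal D(\mathsf P)>0$ gives
$$n^*\ge\left\lceil\frac{\mathcal D(\alpha\|\beta)}{\mathcal D(\mathsf P)}\right\rceil. \tag{2}$$
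Let $n_{\rm sub}$ be the best bound (2) over subadditive $(G,f)$. Let $n_{\rm Ren}$ be the best bound over Rényi divergences of orders in $(0,\infty]$, in either direction. Mixtures of Rényi divergences cannot improve on $n_{\rm Ren}$.

**Theorem 4.** In Setting 1, with $\ell=\ell(\alpha,\beta)$ and any $\eta>0$,
$$c_\eta\,\ell^{1-\eta}\le\sup_{\mathsf P}\frac{n^*}{n_{\rm sub}}\le C\,\ell\log\ell, \tag{3}$$
$$\frac1{3|\alpha-\beta|}\le\sup_{\mathsf P}\frac{n^*}{n_{\rm Ren}}\le\frac C{|\alpha-\beta|}. \tag{4}$$
The upper bound in (3) holds even if $G$ is restricted to $\log(1+x)$ and $-\log(1-x)$.

*Proof.* The lower bound in (3) is Theorem 3. For the upper bound, assume (1). If $a>15/16$, Proposition 2 gives $n^*\le\lceil4B_s(a\|b)/B_s(\mathsf P)\rceil$.

Let $a\le15/16$ and $K=K(a)$. If $n^*<K$, the bound $n_{\rm sub}\ge1$, given by $B_{1/2}$, suffices. Otherwise apply Proposition 1 with $\mathcal D=\mathcal N_{\mathsf P}$ and $d=n^*$. It gives
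$$\frac{\log(1+D_f(a\|b))}{\log(1+D_f(\mathsf P))}\ge\frac{n^*\log2}{K}.$$
The bounds (4) are proved in Appendix E. ∎

**Remark 1.** Convex transforms do not suffice. If only convex $G$ are allowed, as in the coding converse of [1, Sec. 4.1], then the worst-case ratio is at least $1/(2a)$ for $a\le1/2$. This is also shown in Appendix E.

### 4.2 Finite-blocklength converses

**Setting 2.** Let $W$ be a memoryless channel with positive entries. Consider a code of length $n$ with $M$ words and maximal error probability at most $\epsilon$, where $0<\epsilon<1-1/M$. For a subadditive divergence put $r_{\mathcal D}(W)=\inf_q\max_x\mathcal D(W_x\|q)$, the infimum being over $q$ with full support.

Some decoding set has $q^n$-probability at most $1/M$. Lemma 1(2) therefore gives the following converse, of the type considered in [2]:
$$n\,r_{\mathcal D}(W)\ge\mathcal D(1-\epsilon\,\|\,1/M). \tag{5}$$

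**Corollary 1.** Fix $\mathcal D$, $M$ and $\epsilon$, and put $\ell=3+\log\frac1{1-\epsilon}$. There is one subadditive $(G,f)$ whose lower bound on $n$ in (5) is, for every $W$ in Setting 2, at least $1/(C\ell\log\ell)$ times the bound given by $\mathcal D$. For $\epsilon\le1/2$ the loss is an absolute constant.

*Proof.* Apply Theorem 1 at $(1-\epsilon,1/M)$, where $a\ge(1-\epsilon)/2$. ∎

This corollary compares converses with each other. It does not assert that (5) is close to the optimal blocklength.

### 4.3 Privacy accounting

Call a pair *$(\varepsilon,\delta)$-private* if all its tests satisfy $a\le e^\varepsilon b+\delta$. An accountant such as Rényi differential privacy [15] certifies this property for a product by adding one number per factor.

**Corollary 2.** Let $\varepsilon\ge0$, $\delta\in(0,1/2)$ and $n\ge K(\delta)$. Let $\mathcal E$ contain a nontrivial pair, and suppose that every product of $n$ members of $\mathcal E$ is $(\varepsilon,\delta)$-private. Then there is a subadditive $(G,f)$ with $G(x)=\log(1+x)$ such that

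- $\mathcal D_{G,f}\le K(\delta)/n$ on $\mathcal E$, and
- every pair with $\mathcal D_{G,f}<\log2$ is $(\varepsilon,2\delta)$-private.

Thus a scalar accountant certifies all products of fewer than $n\log 2/K(\delta)$ factors, with no loss in $\varepsilon$.

*Proof.* Apply Proposition 1 to $\mathcal N_{\mathcal E}$ with $d=n$. The first claim follows from (ii). Suppose that a pair has a test with $a>e^\varepsilon b+2\delta$. Its test $(a/2,b/2)$ violates $(\varepsilon,\delta)$-privacy, so $\mathcal N_{\mathcal E}(a/2\|b/2)>n$. Since $\delta\le a/2\le1/2$, (iii) and data processing give $D_f\ge1$ for that pair. ∎

## References

[1] H. Abin, M. Zinati, A. Gohari, M. H. Yassaee, M. M. Mojahedian, "A class of subadditive information measures and their applications," arXiv:2601.15639, 2026.

[2] Y. Polyanskiy, S. Verdú, "Arimoto channel coding converse and Rényi divergence," Allerton Conference, 2010.

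[3] X. Mu, L. Pomatto, P. Strack, O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica* 89, 2021.

[4] H. Abin, A. Gohari, "On the subadditivity of mutual $f$-information," arXiv:2610.21231, 2026.

[5] R. Cruz, F. P. Calmon, Q. Yu, "A complete characterization of tensorizable $f$-divergences," arXiv:2608.28556, 2026.

[6] A. Pensia, V. Jog, P.-L. Loh, "The sample complexity of simple binary hypothesis testing," COLT, 2024.

[7] H. Kazemi, A. Pensia, V. Jog, "The sample complexity of distributed simple binary hypothesis testing under information constraints," COLT, 2025.

[8] A. Pensia, V. Jog, P.-L. Loh, "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities," *IEEE Trans. Inf. Theory* 70, 2024.

[9] K. Bhawalkar, T. Roughgarden, "Welfare guarantees for combinatorial auctions with item bidding," SODA, 2011.

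[10] G.-C. Rota, G. Strang, "A note on the joint spectral radius," *Indag. Math.* 22, 1960.

[11] Ş. Nacu, Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.* 15, 2005.

[12] A. Wald, "Sequential tests of statistical hypotheses," *Ann. Math. Statist.* 16, 1945.

[13] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA* 32, 1946.

[14] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.* 24, 1953.

[15] I. Mironov, "Rényi differential privacy," IEEE CSF, 2017.

[16] T. van Erven, P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Trans. Inf. Theory* 60, 2014.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For part 1, mix or multiply the functions $\phi$. For part 2, scale $(a,b)$ to $(a',ba'/a)$ and then mix with $(a',a')$. For part 3, if $a\le a_0$, scale by $a/a_0\ge a$. If $a>a_0$, mix with $(1,1)$, keeping weight $(1-a)/(1-a_0)\ge1-a$ on $(a_0,b_0)$. ∎

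*Proof of Lemma 2.* Put $n=\lceil2\lambda\rceil\le3\lambda$, $g(x)=1-(1-x)^n$ and $\varphi=(g+g^2)/2$. The event of at least one success gives the test $(g(a),g(b))$ of $n$ copies. Hence $(\varphi(a),\varphi(b))$ is a test of $2n$ copies.

On $(0,a]$ we have $g(x)\le nx\le1/3$ and
$$\frac{\varphi(x)}x=\frac{1+g(x)}2\sum_{i=0}^{n-1}(1-x)^i .$$
The mean of $i$ under the decreasing weights $(1-x)^i$ is at most $(n-1)/2$. Therefore
$$\frac{d}{dx}\log\frac{\varphi(x)}x\ge\frac1{1-x}\left(n\,\frac{1-g}{1+g}-\frac{n-1}2\right)\ge0.$$
It follows that $\varphi(a)/a\ge\varphi(b)/b\ge n/2\ge\lambda$. Lemma 1(2) finishes the proof. ∎

## Appendix B: Proof of Proposition 1

The function $f$ will be a multiple of $f_0+f_1$. The term $f_0$ is a clipped relative entropy, which accounts for small likelihood ratios. The term $f_1$ is built from $\mathcal D$ and accounts for rare, large ones.

Call $(a,b)$ a *target* if it satisfies the hypotheses of (iii). If there is no target, take $f=0$. Otherwise let $\rho=1/16$, let $k_0$ be the least integer with $(1-\rho)^{k_0}\le\rho$, and put
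$$J=k_0+\lceil\log(1/\delta)\rceil,\qquad t=\frac d{3J}.$$
Then $k\rho^k\le\delta$ for all $k\ge J$. We take $C_0$ large enough that $K\ge3J$.

### B.1 The scale

Define
$$\tau_0=\sup\{L\ge0:\mathcal D(\rho\,\|\,\rho e^{-L})\le t\}.$$
By Lemma 1(2), every $L\in[0,\tau_0)$ belongs to this set. Lemma 1(3), with first coordinate $\rho$, shows that
$$|a-b|\le1-e^{-\tau_0}\quad\text{for every test }(a,b)\text{ of a pair with }\mathcal D\le t. \tag{6}$$
Some nontrivial pair has $\mathcal D\le t$, so $\tau_0>0$.

We claim that
$$\log(a/b)\ge\rho\tau_0\quad\text{for every target }(a,b). \tag{7}$$
Let $g(x)=1-(1-x)^{k_0}$. For $0<x\le\rho$ we have $xg'(x)/g(x)\ge(1-x)^{k_0-1}\ge\rho$. Thus, for $L<\tau_0$, the test $(g(\rho),g(\rho e^{-L}))$ has first coordinate at least $15/16$ and ratio at least $e^{\rho L}$. Its divergence is at most $k_0t<d$. By Lemma 1(2), no target has $a/b\le e^{\rho L}$. This proves (7), and also shows that $\tau_0<\infty$.

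Put $\tau=2\tau_0$ and $\sigma=1-e^{-\tau}$, so that $\sigma\le\min\{1,\tau\}$.

### B.2 A clipped relative entropy

Define
$$f_0(u)=\frac1{\tau\sigma}\int_1^u(u-s)\,\mathbf 1\{|\log s|\le\tau\}\,\frac{ds}s,\qquad 
\omega(u)=\begin{cases}(u-1)/\sigma,&u\ge1,\\(1-u)/\tau,&u\le1.\end{cases}$$
For $\theta\in(0,1]$ and $|\log u|\ge\theta\tau$, we have
$$f_0(u)\ge\frac\theta3\,\omega(u),\qquad\omega(u)\ge\theta u. \tag{8}$$
Indeed, $f_0(u)/|u-1|$ increases as $u$ moves away from $1$. With $x=\theta\tau$, the values of $\tau\sigma f_0(u)/|u-1|$ at $u=e^x$ and $u=e^{-x}$ are
$$\frac x{1-e^{-x}}-1\ge\frac x2,\qquad 1-\frac x{e^x-1}\ge\frac x{2+x}\ge\frac{\theta\sigma}3 .$$
This gives the first inequality in (8). The second follows from $1-e^{-\theta\tau}\ge\theta\sigma$ and $e^{\theta\tau}-1\ge\theta\tau$.

For a function $g$ with locally Lipschitz derivative, write
$$R_g(u,v)=g(uv)-g(u)-ug'(u)(v-1)=u^2\int_1^v(v-s)\,g''(us)\,ds.$$

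**Lemma 4.** For all pairs,
$$D_{f_0}(\mathsf P\otimes\mathsf P')\le D_{f_0}(\mathsf P)+D_{f_0}(\mathsf P')+30\,D_{f_0}(\mathsf P)D_{f_0}(\mathsf P').$$

*Proof.* The function
$$X_0(u,v)=R_{f_0}(u,v)-f_0(v)-(u-1)\Big(vf_0'(v)-\frac{v-1}{\tau\sigma}\Big)$$
is symmetric in $u$ and $v$. Under $qq'$, the two likelihood ratios are independent with mean one. So the expectation of $X_0$ is $D_{f_0}(\mathsf P\otimes\mathsf P')-D_{f_0}(\mathsf P)-D_{f_0}(\mathsf P')$, and it suffices to show $X_0\le30f_0(u)f_0(v)$.

Let $\bar v$ be the point of $[e^{-\tau},e^\tau]$ nearest to $v$. Since $vf_0'(v)-f_0(v)=(\bar v-1)/(\tau\sigma)$,
$$X_0(u,v)=R_{f_0}(u,v)-uf_0(v)+\frac{(u-1)(v-\bar v)}{\tau\sigma}, \tag{9}$$
where
$$R_{f_0}(u,v)=\frac u{\tau\sigma}\int_1^v(v-s)\,\mathbf 1\{|\log us|\le\tau\}\,\frac{ds}s .$$
If $|\log u|$ and $|\log v|$ are both at most $\tau/2$, then $X_0=0$. By symmetry we may now assume $|\log u|\ge\tau/2$.

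In the variable $|\log s|$, the integrand $|v-s|$ is decreasing, and the indicator selects a set of length at most $2\tau$. Hence $R_{f_0}(u,v)\le2uf_0(v)$. By (8), the first two terms of (9) total at most $uf_0(v)\le12f_0(u)f_0(v)$.

The last term of (9) is positive in only two cases.

- If $u>1$ and $v>e^\tau$, it is at most $(\sigma/\tau)\,\omega(u)\omega(v)$.
- If $u<1$ and $v<e^{-\tau}$, then $\bar v-v\le e^{-\tau}(1-v)$, so it is at most $\frac{\tau}{e^\tau-1}\,\omega(u)\omega(v)$.

In both cases it is at most $\omega(u)\omega(v)\le18f_0(u)f_0(v)$. ∎

**Lemma 5.** If $\xi=\mathcal D(\mathsf P)/t\le1$, then $D_{f_0}(\mathsf P)\le24\xi$.

*Proof.* Let $k\ge1$ be an integer with $k\xi\le1$, so that $\mathcal D(\mathsf P^{\otimes k})\le t$. Let $U_i$ be the likelihood ratio of the first $i$ samples. Let $T$ be the first $i\le k$ with $|\log U_i|>\tau$, and put $T=k$ if there is none.

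The event of an upward exit is a test with ratio at least $e^\tau$. Since $\tau>\tau_0$, Lemma 1(2) forces its $p$-probability to be less than $\rho$. The event of a downward exit is a test $(a,b)$ with $a\tau\le b-a\le\tau_0$, by (6). So its $p$-probability is at most $1/2$. Consequently $\mathbb E_pT\ge k/3$.

Define $\tilde f$ as $f_0$ was defined, but with $2\tau$ in the indicator. Then $|\tilde f'|\le2/\sigma$, and $R_{\tilde f}(u,v)\ge uf_0(v)$ whenever $|\log u|\le\tau$. Since $(U_i)$ is a martingale under $q$, telescoping gives
$$\mathbb E_q\tilde f(U_T)\ge\sum_{i=0}^{k-1}\mathbb E_q\big[U_i\mathbf 1\{T>i\}\big]\,D_{f_0}(\mathsf P)=\mathbb E_p[T]\,D_{f_0}(\mathsf P).$$
Applying (6) to the event $\{U_T>1\}$ gives $\mathbb E_q|U_T-1|\le2\sigma$. The left side is therefore at most $4$, and $D_{f_0}(\mathsf P)\le12/k$. Take $k=\lfloor1/\xi\rfloor$, or let $k\to\infty$ if $\xi=0$. ∎

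### B.3 A submultiplicative gauge

For $k\ge0$, let $\mathcal S_k$ be the set of points $(a,b)$ satisfying
$$0\le b\le a\le\rho^k,\qquad a-b\le k\rho^k\sigma .$$
When $k<J$, we require in addition that $\langle a,b\rangle$ be a pair with $\mathcal D(a\|b)\le kt$. In particular, $\mathcal S_0$ is the diagonal.

Coordinatewise products satisfy $\mathcal S_j\mathcal S_k\subseteq\mathcal S_{j+k}$. This follows from $aa'-bb'=a(a'-b')+b'(a-b)$, Lemma 1(1) and subadditivity. Hence the convex hull $\mathcal K$ of $\bigcup_k\mathcal S_k$ is closed under products. Its gauge
$$N(a,b)=\inf\{r>0:(a,b)\in r\mathcal K\},\qquad 0\le b\le a,$$
is sublinear and submultiplicative. We have $N(a,b)\ge a$ and $N(1,1)=1$. Also $N(1,0)\le\rho^{-J}/\sigma$, because $(\rho^J\sigma,0)\in\mathcal S_J$.

Put $\psi(u)=N(u,1)-u$ for $u\ge1$, and $\psi(u)=0$ for $u\le1$. Then $\psi$ is convex, non-decreasing and Lipschitz. Define
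$$w(u)=\frac{\psi(u)}{\omega(u)}\quad(u>1),\qquad h(u)=1+\frac{\psi(u)}u\quad(u>0).$$
Both functions are non-decreasing, $w\le\rho^{-J}$, and $N(a,b)=a\,h(a/b)$. For $L<\tau_0$ we have $(\rho,\rho e^{-L})\in\mathcal S_1$, so $h(e^{\tau_0})\le1/\rho$ by continuity. Submultiplicativity of $N$ and monotonicity of $h$ now give
$$h(uv)\le h(u)h(v)\quad(u,v>0),\qquad h(e^\tau)\le\rho^{-2}. \tag{10}$$

**Lemma 6.** Every target satisfies $a\,h(a/b)\ge\rho^2/2$.

*Proof.* Suppose that $(2a,2be^{-\tau})\in\mathcal K$. By Carathéodory's theorem, it is a convex combination of three points $(a_i,b_i)\in\mathcal S_{k_i}$. Replace each point with $k_i\ge J$ by $(b_i,b_i)$. This lowers the first coordinate of the combination by at most $\delta\sigma\le a\sigma$. The new combination $(a',b')$ satisfies
$$a'\ge a(1+e^{-\tau}),\qquad b'=2be^{-\tau}.$$
In particular $a'\ge a$ and $a'/b'\ge a/b$.

The point $(a',b')$ is a test of a product of three pairs, each with $\mathcal D\le(J-1)t$. Lemma 1(2) gives $\mathcal D(a\|b)<3Jt=d$, a contradiction. Thus $2a\,h(e^\tau a/b)=N(2a,2be^{-\tau})\ge1$, and (10) completes the proof. ∎

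**Lemma 7.** If $\xi=\mathcal D(\mathsf P)/t\le1$, then $\mathbb E_q\big[\psi(U)\mathbf 1\{U\ge e^\tau\}\big]\le C\xi\log J$.

*Proof.* Put $A_0=\{U\ge e^\tau\}$ and $A_j=A_0\cap\{w(U)>\rho^{-j}\}$ for $j\ge1$. Then $A_J$ is empty. Let
$$m_j=\mathbb E_q[\omega(U)\mathbf 1_{A_j}]=\frac{p(A_j)-q(A_j)}\sigma .$$
By (8) and Lemma 5, $m_0\le72\xi$.

Fix $1\le j<J$ with $A_j$ nonempty. Write $(a,b)=(p(A_j),q(A_j))$ and $\lambda=\rho^j/m_j$. By (8), $a\le m_j$. Hence $\lambda a\le\rho^j$ and $\lambda(a-b)=\rho^j\sigma$. On the other hand, $a/b\ge\min_{A_j}U$, so
$$N(\lambda a,\lambda b)\ge\lambda b\,\psi(a/b)=\lambda m_j\,w(a/b)>1.$$
Thus $(\lambda a,\lambda b)\notin\mathcal S_j$, which can only happen because $\mathcal D(\lambda a\|\lambda b)>jt$.

If $\lambda\le1$, this contradicts $\mathcal D(\mathsf P)\le t$. So $\lambda>1$, and Lemma 2 gives $j<6\lambda\xi$. That is, $m_j<6\xi\rho^j/j$. Since $w(U)\le\rho^{-j-1}$ on $A_j\setminus A_{j+1}$,
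$$\mathbb E_q[\psi(U)\mathbf 1_{A_0}]\le\sum_{j=0}^{J-1}\rho^{-j-1}m_j\le\frac\xi\rho\Big(72+6\sum_{j=1}^{J-1}\frac1j\Big).\qquad∎$$

### B.4 Smoothing

Define
$$f_1(u)=\frac1\tau\int_{2\tau}^{3\tau}e^s\psi(ue^{-s})\,ds=\frac u\tau\int_{2\tau}^{3\tau}\big(h(ue^{-s})-1\big)\,ds,\qquad f_2=f_0+f_1 .$$
The function $f_1$ is convex, non-decreasing and Lipschitz, and it vanishes on $[0,e^{2\tau}]$. Monotonicity of $h$ gives
$$u\big(h(ue^{-3\tau})-1\big)\le f_1(u)\le\psi(u).$$
The derivative of $f_1$ is locally Lipschitz. Differentiating the two formulas gives, almost everywhere,
$$uf_1''(u)=\frac{\psi'(ue^{-2\tau})-\psi'(ue^{-3\tau})}\tau\le\frac{h(u)}{\tau\sigma}, \tag{11}$$
$$uf_1'(u)-f_1(u)=\frac u\tau\big(h(ue^{-2\tau})-h(ue^{-3\tau})\big)\le\frac{u\,h(u)}\tau. \tag{12}$$
In (11) we used convexity in the form $\psi'(ue^{-2\tau})\le\psi(u)/(u-ue^{-2\tau})$. For $\theta\in(0,1]$ and $u\ge e^{\theta\tau}$, (8) and (10) give
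$$u\,h(u)\le\rho^{-6}\big(u+f_1(u)\big)\le3\theta^{-2}\rho^{-6}f_2(u). \tag{13}$$

We claim that $R_{f_1}(u,v)\le C\,u\,h(u)f_2(v)$ for all $u,v>0$.

- If $|\log v|\le\tau$, then (10) and (11) give $R_{f_1}(u,v)\le\rho^{-2}u\,h(u)f_0(v)$.
- If $v\le e^{-\tau}$, use $s-v\le s(1-v)$ for $s\le1$, then (12) and (8):
$$R_{f_1}(u,v)\le(1-v)\int_0^uzf_1''(z)\,dz\le u\,h(u)\,\omega(v)\le3u\,h(u)f_0(v).$$
- If $v\ge e^\tau$, then $R_{f_1}(u,v)\le f_1(uv)\le u\,h(u)\,v\,h(v)$, and (13) applies to $v$.

Now consider the symmetric function
$$X_1(u,v)=R_{f_1}(u,v)-f_1(v)-(u-1)vf_1'(v).$$
It vanishes when $u,v\le e^\tau$. Otherwise we may assume $u\ge e^\tau$. Then $X_1\le R_{f_1}(u,v)\le Cf_2(u)f_2(v)$, by the claim and (13). Taking expectations as in Lemma 4, and adding the inequality of that lemma, we obtain
$$D_{f_2}(\mathsf P\otimes\mathsf P')\le D_{f_2}(\mathsf P)+D_{f_2}(\mathsf P')+C_1D_{f_2}(\mathsf P)D_{f_2}(\mathsf P')$$
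for an absolute constant $C_1$.

For a target, (7) allows us to use (13) with $\theta=\rho/2$. Together with Lemma 6, this gives
$$D_{f_2}(a\|b)\ge b\,f_2(a/b)\ge c\,a\,h(a/b)\ge c_1$$
for an absolute constant $c_1>0$. Therefore $f=\max\{C_1,1/c_1\}\,f_2$ satisfies (i) and (iii).

Finally, if $\mathcal D(\mathsf P)\le d/K\le t$, then Lemmas 5 and 7 give
$$D_f(\mathsf P)\le C\,J\log J\cdot\mathcal D(\mathsf P)/d.$$
This is (ii), once $C_0$ is large enough. ∎

## Appendix C: Proof of Lemma 3

By Blackwell's theorem for pairs [14], $\mathsf P'\succeq\mathsf P$ if and only if every test of $\mathsf P$ is a test of $\mathsf P'$. By the Neyman–Pearson lemma, it is enough to obtain the nontrivial threshold tests $(a,b)=(p(U\ge\gamma),q(U\ge\gamma))$.

These tests form a chain along which $a$ and $b$ increase and $a/b>1$ decreases. All of $a,b,1-a,1-b$ are at least $\mu$. We divide the chain into $O(\ell(\mathsf P))$ groups, and obtain each group from a bounded number of copies of one threshold test. Fix an integer $r\ge2$ with $r(17/18)^{r-2}\le1/2$, and put $\zeta=r^{-2}$.

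*Case 1: $a\le1/18$.* Group the tests by the dyadic interval containing $a$. Let $(a_0,b_0)$ be the first test in a group. Lemma 2 obtains $(2a_0,2b_0)$ from at most 12 copies, and Lemma 1(2) then gives the whole group. The symmetry $(a,b)\mapsto(1-b,1-a)$ handles the tests with $1-b\le1/18$.

*Case 2: $a>1/18$ and $b\le\zeta$.* Group the tests by the dyadic intervals containing $b$ and $1-a$. There are $O(\ell(\mathsf P))$ groups, because the chain is monotone. Take $r$ copies of any test $(a,b)$ in a group, and accept if at least two succeed. The resulting test $(a',b')$ has
$$1-a'\le r(1-a)^{r-1}\le\frac{1-a}2,\qquad b'\le\binom r2b^2\le\frac b2 .$$
Lemma 1(2) gives the whole group. Symmetry handles the tests with $1-b>1/18$ and $1-a\le\zeta$.

*Case 3: $a,b\in[\zeta,1-\zeta]$.* This covers all remaining tests, and they form one group. Let $V$ be the largest value of $a-b$ on the chain. Mixing the corresponding test with $(0,0)$ or $(1,1)$ gives a test $(\frac{1+z}2,\frac{1-z}2)$ with $z\ge V/2$.

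A majority vote over three copies replaces $z$ by $z(3-z^2)/2$. This multiplies $z$ by at least $1+\zeta/2$ as long as $z\le1-\zeta$. After a bounded number of iterations, either $z\ge1-\zeta$ or $z\ge V/\zeta$. In the first situation Lemma 1(2) gives the whole group. In the second, parts 3 and 2 of Lemma 1 do. ∎

## Appendix D: Proof of Theorem 3

Assume (1), and put $m=\log(1/a)$ and $L=\log(a/b)$. Fix an integer $k\ge\max\{3,4/\eta\}$. We may assume that $m$ is large in terms of $k$. For bounded $m$, the theorem holds with $\mathsf P=\langle a,b\rangle$ and the integer $1$, if $c_\eta$ is small.

**The labels.** Let $M=\lfloor m/\log^2m\rfloor$ and $D=\lfloor M^{1/k}/k\rfloor$. Following Behrend [13], consider the integers with $k$ digits in base $kD$, all digits being less than $D$. Keep those whose sum of squared digits takes the most common value. This gives a set $S\subseteq\{0,\dots,M-1\}$ of size $N\ge D^{k-2}/k$.

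Sums of $k-1$ such integers involve no carries, and a sphere is strictly convex. Hence, for elements of $S$,
$$s_1+\dots+s_{k-1}=(k-1)s_k\quad\Longrightarrow\quad s_1=\dots=s_k. \tag{14}$$

**The weights.** Put $B=2kM$ and $\Sigma=(4k-3)B$. For $s\in S$ let
$$x_s=2B+s,\qquad y_s=(2k-1)B-(k-1)s.$$
All these weights are at least $2B$, and $(k-1)x_s+y_s=\Sigma$.

These are the only ways to write $\Sigma$ as a sum of weights. Suppose that $i$ weights of type $x$ and $j$ of type $y$ sum to $\Sigma$. Then $i\le2k-2$ and $j\le2$, so the terms involving labels total less than $B$ in absolute value. They must therefore total zero, and $2i+(2k-1)j=4k-3$. Parity forces $j=1$ and $i=k-1$. By (14), all labels agree.

**The pair.** Put $\Delta=m/\Sigma$ and $\lambda=L/\Sigma$. Since $\Delta\ge(\log m)^2/(8k^2)$, for large $m$ we have
$$e^\Delta\ge8(3M)^{3k}. \tag{15}$$
Let $\mathsf P_s$ have three outcomes, with weights $x_s$, $y_s$ and $0$. An outcome of weight $z>0$ has probability $e^{-\Delta z}$ under $p$ and $e^{-(\Delta+\lambda)z}$ under $q$. The outcome of weight $0$ takes the remaining mass, so its likelihood ratio is at most $1$. Let $\mathsf P$ be the pair that reveals a uniformly chosen $s\in S$ together with a sample from $\mathsf P_s$.

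**The bound from $(G,f)$-divergences.** The sequence of outcomes $(x_s,\dots,x_s,y_s)$ shows that $(a,b)$ is a test of $\mathsf P_s^{\otimes k}$ for every $s$. Also, $D_f(\mathsf P)$ is the average of the $D_f(\mathsf P_s)$. Since $G$ is non-decreasing, every subadditive $(G,f)$ satisfies
$$\mathcal D_{G,f}(a\|b)\le k\min_s\mathcal D_{G,f}(\mathsf P_s)\le k\,\mathcal D_{G,f}(\mathsf P).$$

**The true number of samples.** Let $n=\lfloor N^{1-1/k}/2\rfloor$, and let $Z$ be the total weight of $n$ samples from $\mathsf P$. Their likelihood ratio $U$ is at most $e^{\lambda Z}$. A *pattern* records which samples are of type $x$, type $y$ or weight $0$.

At most $n^k$ patterns allow $Z=\Sigma$, and each requires $k$ labels to agree. Therefore
$$\Pr\nolimits_p[Z=\Sigma]\le n^kN^{1-k}e^{-\Delta\Sigma}\le a/8.$$
If $Z=\Sigma+r$ with $r\ge1$, then at most $(\Sigma+r)/(2B)\le3kr$ weights are nonzero. There are at most $(2n+1)^{3kr}\le(3M)^{3kr}$ such patterns, so (15) gives
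$$\Pr\nolimits_p[Z=\Sigma+r]\le a\,8^{-r}.$$

Suppose that $(a,b)$ were a test of $\mathsf P^{\otimes n}$. With $\gamma=e^{\lambda(\Sigma-1)}$, we would have
$$\begin{aligned}a(1-e^{-\lambda})=a-\gamma b&\le\mathbb E_p(1-\gamma/U)_+\\&\le\sum_{r\ge0}\big(1-e^{-\lambda(r+1)}\big)\Pr\nolimits_p[Z=\Sigma+r]\\&\le a(1-e^{-\lambda})\Big(\frac18+\sum_{r\ge1}(r+1)8^{-r}\Big).\end{aligned}$$
The last bracket equals $1/8+15/49<1$, a contradiction. Hence $\mathcal N_{\mathsf P}(a\|b)>n$. Since $(1-2/k)(1-1/k)>1-4/k$, we have $n\ge k\,m^{1-4/k}\ge k\,m^{1-\eta}$ for large $m$. ∎

## Appendix E: Proofs of (4) and Remark 1

Assume (1), and put $v=a-b$ and $L=\log(a/b)$. We use two standard facts [16]. The Rényi divergence $D_s$ is non-decreasing in $s$. For $s\in(0,1)$, it satisfies $(1-s)D_s(p\|q)=sD_{1-s}(q\|p)$.

**Lower bound.** By the second fact, we need only consider orders $s\ge1/2$, in both directions. By (1),
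$$D_1(a\|b)+D_1(b\|a)=v\log\frac{a(1-b)}{b(1-a)}\le2vL.$$
Fix $n$, put $\lambda=L/(n+1)$, and for small $\eta>0$ let
$$p=(1-2\eta,\ \eta,\ \eta),\qquad q=\big(e^{-\lambda},\ 1-e^{-\lambda}-e^{-1/\eta^2},\ e^{-1/\eta^2}\big).$$
In the limit $\eta\to0$ we have $p^n\le e^{n\lambda}q^n$ pointwise, and $e^{n\lambda}<a/b$. The set of decision rules is compact, so $n^*\ge n+1$ for small $\eta$.

As $\eta\to0$, we have $D_{1/2}(p\|q)\to\lambda$, while $D_1(p\|q)$ and $D_1(q\|p)$ tend to infinity. For small $\eta$, orders in $[1/2,1]$ therefore give a ratio in (2) of at most $2vL/D_{1/2}(p\|q)\le3v(n+1)$. The ratios for orders in $[1,\infty]$ tend to zero uniformly. Thus $n_{\rm Ren}\le3v(n+1)+1$. Letting $n\to\infty$ proves the lower bound in (4).

**Convex transforms.** Let $a\le1/2$ and use the same pair. For small $\eta$, the event that $n+2$ samples all equal the first letter has $p$-probability at least $1/2$ and ratio at least $e^L$. So $(\frac12,\frac b{2a})$ is a test of $\mathsf P^{\otimes(n+2)}$. If $(G,f)$ is subadditive and $G$ is convex, joint convexity of $D_f$ gives
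$$\mathcal D_{G,f}(a\|b)\le2a\,\mathcal D_{G,f}\Big(\frac12\Big\|\frac b{2a}\Big)\le2a(n+2)\,\mathcal D_{G,f}(\mathsf P).$$
Since $n^*\ge n+1$, letting $n\to\infty$ proves Remark 1.

**Upper bound.** It suffices to find $s\in(0,1)$ and $\chi\le CB_s(a\|b)/v$ such that every pair with $B_s\ge\chi$ dominates $\langle a,b\rangle$. Additivity then gives $n^*\le\lceil C/v\rceil\,n_{\rm Ren}$. If $a>15/16$, Proposition 2 provides such $s$ and $\chi$. Now let $a\le15/16$.

If $L\le1/32$, take $s=1/2$ and $\chi=32L$. A pair with $B_{1/2}\ge\chi$ has total variation at least $1-e^{-\chi}\ge16L$. By Lemma 1(3), it has a test $(a,b')$ with $a-b'\ge aL\ge v$, so it dominates $\langle a,b\rangle$. Moreover,
$$B_{1/2}(a\|b)\ge\tfrac12(\sqrt a-\sqrt b)^2\ge\frac{v^2}{8a}\ge\frac{vL}{16}.$$

If $L>1/32$, apply Proposition 2 to $\langle15/16,e^{-L}/16\rangle$, which dominates $\langle a,b\rangle$. This gives $\chi=2\kappa\le2\log16$ and $1-s=\log16/(2\log16+L)$. By the weighted arithmetic–geometric mean inequality,
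$$B_s(a\|b)\ge1-e^{-B_s(a\|b)}\ge a\left[s+(1-s)e^{-L}-e^{-(1-s)L}\right].$$
The bracket is a positive continuous function of $L\in[1/32,\infty)$, and it tends to $15/16$ as $L\to\infty$. Hence $B_s(a\|b)\ge ca\ge cv$, as required. ∎
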